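# TRADING VARIATIONAL PARAMETERS FOR BATCH SIZE IN DEEP ENSEMBLE KERNEL LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Deep ensemble kernel learning (DEKL) places a Bayesian linear layer on $H$ neural learners. It is trained on minibatches through a bound on the evidence with $H(H+3)/2$ variational parameters. We ask how far this count can be lowered without loosening the bound, for regression with Gaussian noise and identity prior covariance. Letting $B$ points of a minibatch interact, we construct a bound with $O(H^2/B+H)$ parameters that has an unbiased minibatch estimate and attains the evidence on every dataset.

Our lower bounds apply to locally Lipschitz objectives that are valid for every data distribution. Among those closed under rotations of the features, the order $H^2/B$ is optimal for $B\le H/2-1$. If such an objective uses only second moments and has $o(H^2/B)$ parameters, with $B=o(H)$, then its worst-case slack on large datasets is asymptotically that of an isotropic covariance. Without symmetry, attaining the evidence requires at least $H^2/(2B^2)$ parameters, and $H(H+3)/2$ when $B=1$. We do not bound the variance of the minibatch estimate.

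## 1 INTRODUCTION

The evidence, or marginal likelihood, is the usual criterion for learning the kernel of a Gaussian process (GP). Its log-determinant couples all training points, which makes it awkward for stochastic gradient descent (SGD). The standard remedy is to introduce variational parameters and optimize a bound that is a sum over the data (Hensman et al., 2013).

The DEKL paper (Anonymous, n.d.) applies this remedy to a kernel whose features are $H$ separate networks, or "learners". Its variational free energy loses nothing, since its minimum is the negative log evidence. The price is an $H\times H$ variational covariance. The authors single out this quadratic growth as an obstacle to large ensembles, and they propose low-rank, diagonal, and low-rank-plus-diagonal approximations.

Such structures are common in variational inference (Ong et al., 2018; Mishkin et al., 2018), but they loosen the bound; see Harvey et al. (2026) on the consequences for model selection. Other approaches give up something else. Evaluating the evidence on each minibatch is biased (Chen et al., 2020). Quadrature bounds on log-determinants (Bai & Golub, 1997; Golub & Meurant, 2010), preconditioned estimates (Wenger et al., 2022), and debiased iterative solvers (Potapczynski et al., 2021) work with the full matrix, and hence with all the data. We know of no earlier bound that is exact, has an unbiased estimate from $o(H)$ points, and uses $o(H^2)$ parameters. Nor do we know of a lower bound for this problem.

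Here we show that batch size can substitute for variational parameters. The free energy bounds the logarithm by a tangent line. We use a polynomial that is tangent at several points, together with a low-rank matrix that moves every eigenvalue onto one of those points. With $B$ interacting points per batch, rank below $2H/B$ is enough to recover the evidence exactly. The two ingredients are classical: Hermite interpolation as used in Gauss quadrature, and the converse of eigenvalue interlacing (Thompson, 1976).

We then show that this trade-off is optimal, up to a constant factor, among objectives that share the rotational symmetry of the evidence. For objectives that also use only second moments, the transition is abrupt: well below the threshold, their worst-case slack is essentially that of an isotropic covariance. Without symmetry we prove a weaker bound, which still shows that exactness with $o(H^2)$ parameters is possible if and only if $B\to\infty$.

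## 2 MINIBATCH OBJECTIVES

Write $\phi=\Phi(x;\theta)\in\mathbb R^H$ for the outputs of the learners. The model is $y=\phi^\top a+\text{noise}$, with $a\sim\mathcal N(0,I)$ and noise precision $\tau$. This is the variant called DEKL-I. We treat the features as arbitrary vectors.

Let $P$ be the empirical distribution of $N$ pairs $\xi=(\phi,y)$, put $\nu=\tau N$, and define

$$A=I+\nu\,\mathbb E_P[\phi\phi^\top],\qquad b=\nu\,\mathbb E_P[y\phi],\qquad c=\nu\,\mathbb E_P[y^2].$$

The negative log evidence is

$$\mathcal E(P)=\frac N2\log\frac{2\pi}{\tau}+\frac12\log\det A+\frac12\left(c-b^\top A^{-1}b\right).\tag{1}$$

With $N$ and $\tau$ fixed, Eq. 1 defines $\mathcal E(P)$ for every compactly supported probability distribution $P$, including reweighted datasets.

A **$B$-batch objective with $p$ parameters** is a function

$$\mathcal L(z;P)=\mathbb E\,\ell(z;\xi_1,\dots,\xi_B),\qquad z\in Z\subset\mathbb R^p,\quad \xi_1,\dots,\xi_B\overset{\text{iid}}{\sim}P,\tag{2}$$

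such that $\mathcal L(z;P)\ge\mathcal E(P)$ for all $z$ and all compactly supported $P$. We require $\ell$ to be continuous, and locally Lipschitz in $z$ uniformly over bounded batches. It may depend on $H,N,\tau$, and it need not come from a variational distribution. The *gap* at $P$ is $\inf_z\mathcal L(z;P)-\mathcal E(P)$. We use three properties:

1. The objective is **exact** if for every $P$ some $z$ gives $\mathcal L(z;P)=\mathcal E(P)$.
2. It is **rotation-closed** if for every $z$ and orthogonal $Q$ there is a $z'$ with $\mathcal L(z';P)=\mathcal L(z;QP)$ for all $P$. Here $QP$ is the law of $(Q\phi,y)$.
3. It is **moment-based** if each $\mathcal L(z;\cdot)$ is a polynomial of degree at most $B$ in $(A,b,c)$.

The DEKL free energy has all three properties, with $B=1$. Averaging it over a larger minibatch only reduces noise; our $B$ counts the points that interact. For a moment-based objective and $N>H$, it suffices to check validity and exactness on ordinary $N$-point datasets, because these realize every possible $(A,b,c)$.

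**Theorem 1 (Exact low-rank objective).** *Let $1\le B\le 2H$, $m=\lceil B/2\rceil$, and $R=\lceil H/m\rceil-1$. The function in Eq. 4 below is an exact, rotation-closed, moment-based $B$-batch objective. Its number of parameters is*

$$H+HR-\frac{R(R-1)}2+m\ \le\ \frac{2H^2}{B}+2H .$$

The proof is in Appendix A. For $H=1000$ and $B=128$, the rank is $15$ and the count falls from $501{,}500$ to $15{,}959$.

### 2.1 THE OBJECTIVE

For nodes $t\in(0,\infty)^m$ and $x>0$, let

$$q_t(x)=\log x+\int_0^\infty\prod_{g=1}^m\left(\frac{x-t_g}{s+t_g}\right)^2\frac{ds}{s+x}.\tag{3}$$

We will see that $q_t$ is a polynomial of degree at most $2m-1\le B$. By construction it lies above the logarithm and meets it exactly at the nodes.

The parameters are $t$, a mean $\mu\in\mathbb R^H$, and a lower-trapezoidal $U\in\mathbb R^{H\times R}$. With $\Sigma=I+UU^\top$, set

$$\mathcal L=\frac N2\log\frac{2\pi}\tau+\frac\nu2\,\mathbb E_P(\phi^\top\mu-y)^2+\frac12\|\mu\|^2+\frac12\operatorname{tr}q_t(\Sigma A)-\frac12\log\det\Sigma.\tag{4}$$

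When $m=1$, we have $q_t(x)=\log t+x/t-1$, and Eq. 4 is the DEKL free energy with covariance $\Sigma/t$. For larger $m$, the matrix $\Sigma$ acts as a preconditioner. At a minimizer, the exact posterior has mean $\mu$ and covariance $q_t'(\Sigma A)\Sigma$.

### 2.2 MINIBATCH ESTIMATION

Given a batch, put $A_i=I+\nu\phi_i\phi_i^\top$. These matrices are independent with mean $A$, so

$$\mathbb E\operatorname{tr}(\Sigma A_1\Sigma A_2\cdots\Sigma A_a)=\operatorname{tr}\big((\Sigma A)^a\big),\qquad a\le B.\tag{5}$$

Expanding $q_t$ in monomials therefore puts Eq. 4 in the form of Eq. 2. This link between polynomial degree and sample size goes back to Halmos (1946).

Every factor in Eq. 5 is the identity on the orthogonal complement of the columns of $U$ and the batch features. The estimate can thus be computed in $O(H(R+B))$ memory, which is $O(H^{3/2})$ when $B$ is of order $\sqrt H$. Its variance may be very large when $q_t$ has high degree.

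### 2.3 THE PRIOR COVARIANCE

A fixed prior covariance other than $I$ can be absorbed into the features. The variant DEKL-O, which optimizes the prior covariance, behaves differently.

**Remark 2.** *The DEKL-O free energy needs only $H+1$ variational parameters.*

Its KL term depends only on $s=\mu^\top\Sigma^{-1}\mu$, and its likelihood term is increasing in $\Sigma$. For $\mu\ne0$, Cauchy–Schwarz gives $\Sigma\succeq\mu\mu^\top/s$, so the infimum for given $(\mu,s)$ is approached at this rank-one matrix. This is the known degeneracy of unrestricted type II maximum likelihood (see Peña & Berger, 2020). We therefore keep the prior fixed.

## 3 LOWER BOUNDS

### 3.1 ROTATION-CLOSED OBJECTIVES

Rotating the features leaves the evidence unchanged, so it is natural to consider objectives with no preferred coordinates.

**Theorem 3 (Matching lower bound).** *Let $k\ge2$ be an integer with $(B+1)k\le H$. Consider a rotation-closed $B$-batch objective with*

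$$p<k(H-k)\qquad\text{and}\qquad p\le H(H-2)/16 .$$

*(a) Its gap is positive at some $P$.*

*(b) Suppose also that it is moment-based, $(B+2)k\le H$, and $N\ge H$. Then on some $N$-point dataset with $\|\phi_i\|\le1$ its gap is at least*

$$\frac{H-(B+2)k}{2}\,\log(1+\tau N)-C_H,$$

*where $C_H$ depends only on $H$.*

The proof is in Appendices B and C. Its idea is that a small rotation-closed family consists of functions that ignore rotations of all but a few directions. A polynomial of degree $B$ with this symmetry sees only $B$ traces and a short Krylov sequence. We change the determinant while keeping both fixed.

Part (b) should be compared with the ordinary free energy restricted to isotropic covariances. When $\|\phi_i\|\le1$, its gap is

$$\frac H2\log\frac{\operatorname{tr}A}{H}-\frac12\log\det A\le\frac H2\log(1+\tau N).$$

If $B=o(H)$ and $p=o(H^2/B)$, we may take $k=\lfloor 2p/H\rfloor+2$ in part (b). The coefficient of $\log(1+\tau N)$ is then $(1-o(1))H/2$, so the additional parameters buy almost nothing in the worst case.

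**Corollary 4.** *For $1\le B\le H/2-1$, the least number $p_*$ of parameters of an exact rotation-closed $B$-batch objective satisfies*

$$\frac{H^2}{32B}\le p_*\le\frac{3H^2}{B}.$$

*If $B\to\infty$ and $B=o(H)$, then $(1-o(1))H^2/B\le p_*\le(2+o(1))H^2/B$.*

The upper bounds follow from Thm. 1. For the lower bounds, take $k=\lfloor H/(B+1)\rfloor$ in Thm. 3(a) to obtain $p_*\ge\min\{k(H-k),H(H-2)/16\}$, and use $H/(4B)\le k\le H/2$ and $H\ge4$. In the asymptotic regime, $k(H-k)=(1-o(1))H^2/B$.

In particular, the combined size $p+BH$ of the parameters and the batch features has optimal order $H^{3/2}$ in this class.

### 3.2 OBJECTIVES WITHOUT SYMMETRY

Diagonal, banded, and Kronecker covariances favor particular coordinates, so Thm. 3 does not cover them. The next result does.

**Theorem 5.** *Consider an exact $B$-batch objective with $p$ parameters.*

*(a) With $k=\lceil H/B\rceil$, we have $p\ge k(k+1)/2\ge H^2/(2B^2)$.*

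*(b) If $B=1$, then $p\ge H(H+3)/2$.*

*(c) Suppose the objective has the form of Eq. 4, with any means $\mu_z$, any matrices $\Sigma_z\succ0$, and any polynomials $q_z\ge\log$ on $(0,\infty)$ of degree at most $B$, all locally Lipschitz in $z$. Then $p\ge H^2/(B+1)$.*

The proof is in Appendix D. By part (b), not one parameter can be removed from the DEKL free energy if the objective is to remain exact and a sum over single points. By part (c), when $B\to\infty$ and $B=o(H)$, no other covariance structure in Eq. 4 improves on Thm. 1 by more than a factor $2+o(1)$.

Theorem 5 needs the infimum to be attained. Restricting the free energy to a smooth curve that is dense in its parameter space gives a one-parameter objective with zero gap.

## 4 CONCLUSION

The quadratic parameter count of DEKL-I is unavoidable for exact objectives in which a bounded number of points interact. With $B$ interacting points, an identity-plus-low-rank matrix gives an exact objective with $O(H^2/B+H)$ parameters. For $B\le H/2-1$, this order is optimal among rotation-closed objectives, and among objectives of the form of Eq. 4 with any covariance structure.

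Two questions remain open. For unrestricted objectives, our bounds $H^2/B^2$ and $H^2/B$ do not match when $B$ grows. Also, we have shown that the minibatch estimate is unbiased, but not that it is accurate enough for efficient SGD. The trade-off under a variance constraint may be different.

## REFERENCES

Anonymous. Deep ensemble kernel learning. Manuscript under double-blind review, n.d.

Z. Bai and G. H. Golub. Bounds for the trace of the inverse and the determinant of symmetric positive definite matrices. *Annals of Numerical Mathematics*, 4, 1997.

P. Chatterjee, M. Kumar, A. She, and B. L. Volk. Quadratic lower bounds for algebraic branching programs and formulas. *Computational Complexity*, 31, 2022.

H. Chen, L. Zheng, R. Al Kontar, and G. Raskutti. Stochastic gradient descent in correlated settings: A study on Gaussian processes. In *NeurIPS*, 2020.

G. H. Golub and G. Meurant. *Matrices, Moments and Quadrature with Applications*. Princeton University Press, 2010.

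P. R. Halmos. The theory of unbiased estimation. *Annals of Mathematical Statistics*, 17, 1946.

E. Harvey, G. Pleiss, and M. C. Hughes. Occam's razor is only as sharp as your ELBO. *arXiv:2604.25984*, 2026.

J. Hensman, N. Fusi, and N. D. Lawrence. Gaussian processes for big data. In *UAI*, 2013.

W.-C. Hsiang and W.-Y. Hsiang. Differentiable actions of compact connected classical groups I. *American Journal of Mathematics*, 89, 1967.

A. Mishkin, F. Kunstner, D. Nielsen, M. Schmidt, and M. E. Khan. SLANG: Fast structured covariance approximations for Bayesian deep learning with natural gradient. In *NeurIPS*, 2018.

V. M.-H. Ong, D. J. Nott, and M. S. Smith. Gaussian variational approximation with a factor covariance structure. *Journal of Computational and Graphical Statistics*, 27, 2018.

V. Peña and J. O. Berger. Restricted type II maximum likelihood priors on regression coefficients. *Bayesian Analysis*, 15, 2020.

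A. Potapczynski, L. Wu, D. Biderman, G. Pleiss, and J. P. Cunningham. Bias-free scalable Gaussian processes via randomized truncations. In *ICML*, 2021.

C. Procesi. The invariant theory of $n\times n$ matrices. *Advances in Mathematics*, 19, 1976.

R. C. Thompson. The behavior of eigenvalues and singular values under perturbations of restricted rank. *Linear Algebra and its Applications*, 13, 1976.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

J. Wenger, G. Pleiss, P. Hennig, J. P. Cunningham, and J. R. Gardner. Preconditioning for scalable Gaussian process hyperparameter optimization. In *ICML*, 2022.

H. Weyl. *The Classical Groups*. Princeton University Press, 1939.

## A PROOF OF THE EXACT LOW-RANK OBJECTIVE THEOREM

The following is a special case of the result of Thompson (1976). We include a direct proof.

**Lemma 6.** *For every $H\times H$ matrix $A\succ0$ and $0\le R<H$, there is a $U\in\mathbb R^{H\times R}$ such that $(I+UU^\top)A$ has at most $\lceil H/(R+1)\rceil$ distinct eigenvalues.*

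*Proof.* First suppose $a_1\le t_1\le a_2\le\dots\le a_n\le t_n$. We claim that $\operatorname{diag}(a)+vv^\top$ has eigenvalues $t_1,\dots,t_n$ for some real $v$. If the inequalities are strict, take

$$v_i^2=(t_i-a_i)\prod_{g\ne i}\frac{a_i-t_g}{a_i-a_g}>0 .$$

The characteristic polynomial is $\prod_g(x-a_g)-\sum_iv_i^2\prod_{g\ne i}(x-a_g)$. It is monic and agrees with $\prod_g(x-t_g)$ at every $a_i$, so the two are equal. The general case follows by a limit, since $\|v\|^2=\sum_g(t_g-a_g)$ stays bounded.

Let $\lambda_1\le\dots\le\lambda_H$ be the eigenvalues of $A$. Put $k=R+1$ and $t_g=\lambda_{\min(gk,H)}$ for $1\le g\le\lceil H/k\rceil$. Split an orthonormal eigenbasis into $k$ classes according to the index modulo $k$. The class $\lambda_k,\lambda_{2k},\dots$ already consists of nodes $t_g$. For $1\le i<k$, we have

$$\lambda_i\le t_1\le\lambda_{i+k}\le t_2\le\cdots,$$

so one rank-one update within the span of class $i$ moves all its eigenvalues to nodes.

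Collect the $R$ update vectors in a matrix $G$, and set $U=A^{-1/2}G$. Then $(I+UU^\top)A$ is similar to $A+GG^\top$, whose eigenvalues are all nodes. □

*Proof of Thm. 1.* Put $w(x)=\prod_g(x-t_g)^2$. Since $\log x=\int_0^\infty[(1+s)^{-1}-(x+s)^{-1}]\,ds$, Eq. 3 reads

$$q_t(x)=\int_0^\infty\left[\frac1{1+s}+\frac{w(x)-w(-s)}{(x+s)\,w(-s)}\right]ds .$$

The integrand is a polynomial in $x$ of degree at most $2m-1$. The integral converges for every $x>0$, so $q_t$ is such a polynomial too. Its values at $2m$ fixed points are smooth in $t$ by Eq. 3, and hence so are its coefficients. Equation 5 now supplies a smooth $\ell$ as in Eq. 2.

The eigenvalues $x_1,\dots,x_H$ of $\Sigma A$ are positive, and $\sum_i\log x_i=\log\det\Sigma+\log\det A$. Subtracting Eq. 1 from Eq. 4 gives

$$\mathcal L-\mathcal E=\frac12(\mu-A^{-1}b)^\top A(\mu-A^{-1}b)+\frac12\sum_{i=1}^H\big(q_t(x_i)-\log x_i\big)\ \ge0 .$$

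Equality holds exactly when $\mu=A^{-1}b$ and every $x_i$ is a node. Since $\lceil H/(R+1)\rceil\le m$, Lemma 6 provides $U$ and $t$ with this property. Multiplying $U$ on the right by an orthogonal matrix makes it lower-trapezoidal without changing $\Sigma$. The objective is therefore exact.

At the nodes $q_t'(x)=1/x$. As $\Sigma A$ is diagonalizable, a minimizer satisfies $q_t'(\Sigma A)\Sigma=A^{-1}$, as stated in Sec. 2.1.

Equation 4 is moment-based by inspection. Replacing $P$ by $QP$ has the same effect as replacing $(\mu,UU^\top)$ by $(Q^\top\mu,Q^\top UU^\top Q)$, so it is rotation-closed. The bound on the parameter count follows from $R<H/m\le2H/B$ and $m\le H$. □

## B REDUCTION TO POLYNOMIALS

A general objective may use more than the second moments of $P$. We remove this freedom by restricting to a family of distributions that is affine in the second moments.

Let $\omega$ be the uniform distribution on the unit sphere of $\mathbb R^d$, and let

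$$\Omega_d=\{M=M^\top:\ (d+2)M\succ(\operatorname{tr}M)I,\ \operatorname{tr}M<1\}.$$

This is a nonempty, open, rotation-invariant set of positive-definite matrices. For $M\in\Omega_d$, define

$$P_M(du)=\frac d2\Big((d+2)\,u^\top Mu-\operatorname{tr}M\Big)\,\omega(du)+(1-\operatorname{tr}M)\,\delta_0(du).$$

The identity $\int(u^\top Su)\,uu^\top\omega(du)=(2S+(\operatorname{tr}S)I)/(d(d+2))$, valid for symmetric $S$, shows that $P_M$ is a probability distribution with second-moment matrix $M$. Moreover, $P_M$ is affine in $M$, and $Q$ maps $P_M$ to $P_{QMQ^\top}$.

Take $d=H$, $\phi\sim P_M$, and $y=0$. Define

$$F_z(M)=2\mathcal L(z;P_M)-N\log(2\pi/\tau).$$

By Eq. 2, $F_z$ is a polynomial of degree at most $B$ whose coefficients are locally Lipschitz in $z$. The set $\{F_z:z\in Z\}$ therefore has Hausdorff dimension at most $p$. Validity of the objective gives

$$F_z(M)\ge\log\det(I+\nu M),\qquad M\in\Omega_H.\tag{6}$$

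For a moment-based objective, the same polynomial represents $2\mathcal L-N\log(2\pi/\tau)$ on every distribution with $y=0$. In that case Eq. 6 holds for all $M\succeq0$.

## C PROOF OF THE MATCHING LOWER BOUND

For a subspace $W\subset\mathbb R^H$, write $\mathfrak{so}(W)$ for the skew-symmetric matrices supported on $W$, and $SO(W)$ for the rotations that fix $W^\perp$ pointwise. The first lemma is a version of a classical fact about large subgroups of orthogonal groups (cf. Hsiang & Hsiang, 1967).

**Lemma 7.** *Let $\mathfrak g\subset\mathfrak{so}(H)$ be a Lie subalgebra of codimension $p_0\le H(H-2)/16$. Then $\mathfrak g\supset\mathfrak{so}(W)$ for a subspace $W$ whose codimension $r$ satisfies $r\le H/2$ and $r(H-r)\le p_0$.*

*Proof.* We may assume $p_0\ge1$, so $H\ge6$. Let $\mathfrak m=\mathfrak g^\perp$ for the trace inner product. Invariance of this inner product gives $[\mathfrak g,\mathfrak m]\subset\mathfrak m$.

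Choose $X\in\mathfrak m$ of maximal rank $\rho$. The map $[X,\cdot]$ sends $\mathfrak g$ into $\mathfrak m$, so its rank on $\mathfrak{so}(H)$ is at most $2p_0$. Its kernel is $\mathfrak{so}(\ker X)\oplus\bigoplus_i\mathfrak u(n_i)$ with $\sum_in_i=\rho/2$, which has dimension at most $\binom{H-\rho}2+\rho^2/4$. Hence

$$2p_0\ge\rho\left(H-\frac{3\rho}4-\frac12\right)\ge\frac{\rho(H-2)}4,$$

and so $\rho\le H/2$.

Let $K=\ker X$ and $Y\in\mathfrak m$. For small $\epsilon$, the matrix $X+\epsilon Y$ has rank at most $\rho$, and its block on $K^\perp$ is invertible. Its Schur complement $\epsilon Y_{KK}+O(\epsilon^2)$ must vanish, so $Y_{KK}=0$. Thus $\mathfrak{so}(K)$ is orthogonal to $\mathfrak m$, that is, $\mathfrak{so}(K)\subset\mathfrak g$.

Now let $W$ have maximal dimension subject to $\mathfrak{so}(W)\subset\mathfrak g$. Then $\dim W\ge H/2\ge3$. The off-diagonal blocks form a copy of $W\otimes W^\perp$ in $\mathfrak{so}(H)$, and its intersection with $\mathfrak g$ is stable under $\mathfrak{so}(W)$.

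For distinct $a,b,c$, matrix units satisfy $(E_{ab}-E_{ba})(E_{bc}-E_{cb})=E_{ac}$. So $\mathfrak{so}(W)$ generates all linear maps on $W$, and a nonzero stable subspace contains $W\otimes u$ for some $u\ne0$. That would give $\mathfrak{so}(W\oplus\mathbb Ru)\subset\mathfrak g$, contradicting maximality. The intersection is therefore zero, and $p_0\ge r(H-r)$. □

**Lemma 8.** *Let $F$ be a polynomial of degree at most $B$ on symmetric matrices, invariant under conjugation by $SO(W)$, where $\dim W>2B$. Put $m=\lceil B/2\rceil$ and*

$$\mathcal K=W^\perp+MW^\perp+\dots+M^{m-1}W^\perp .$$

*If $M'-M$ vanishes on $\mathcal K$, and $\operatorname{tr}M'^a=\operatorname{tr}M^a$ for $1\le a\le B$, then $F(M')=F(M)$.*

*Proof.* Use an orthonormal basis adapted to $W^\perp\oplus W$. Each monomial of $F$ omits some index of $W$. Changing the signs of that coordinate and of any other coordinate of $W$ is a rotation, so every index of $W$ occurs an even number of times in the monomial. Hence $F$ is invariant under the full orthogonal group of $W$.

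Write $M=\begin{pmatrix}X&G^\top\\G&Y\end{pmatrix}$. We use the first fundamental theorem for the orthogonal group (Weyl, 1939; Procesi, 1976): the polynomial invariants of a symmetric matrix $Y$ and the columns of $G$ are generated by the traces $\operatorname{tr}Y^a$ and the entries of $G^\top Y^aG$, $a\ge0$. These generators are homogeneous. So $F(M)$ is determined by $X$, by $\operatorname{tr}Y^a$ for $a\le B$, and by $G^\top Y^aG$ for $a\le B-2$.

For $a\ge2$, the upper-left block of $M^a$ is $G^\top Y^{a-2}G$ plus a polynomial in $X$ and the matrices $G^\top Y^eG$ with $e<a-2$. Similarly, $\operatorname{tr}M^a-\operatorname{tr}Y^a$ is a polynomial in the entries of $X$ and of $G^\top Y^eG$ with $e\le a-2$. By induction, $F(M)$ is determined by the traces and upper-left blocks of $M,\dots,M^B$.

Finally, $M'^au=M^au$ for $u\in W^\perp$ and $a\le m$. Taking inner products shows that the upper-left blocks of $M'^a$ and $M^a$ agree for all $a\le2m$, and $2m\ge B$. □

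**Lemma 9.** *Let $M_0\succ0$ be a $j\times j$ matrix with distinct eigenvalues, let $c_0\ge0$ be an integer with $2c_0+B<j$, and let $\beta,\eta>0$. There is a $\delta>0$ with the following property. For every subspace $\mathcal T\subset\mathbb R^j$ of codimension $c_0$, any change of norm at most $\delta$ in*

$$\big(\operatorname{tr}M_0,\ \dots,\ \operatorname{tr}M_0^B,\ \log\det(I+\beta M_0)\big)$$

*is produced by adding to $M_0$ a symmetric $T$ supported on $\mathcal T$, with $\|T\|\le\eta$.*

*Proof.* A nontrivial linear combination of the $B+1$ gradients is $g(M_0)$, where $g$ is a polynomial of degree below $B$ plus a multiple of $(1+\beta x)^{-1}$. Such a $g$ has at most $B$ positive zeros, so $g(M_0)$ has rank at least $j-B>2c_0$.

A quadratic form that vanishes on a subspace of codimension $c_0$ has rank at most $2c_0$. Hence $g(M_0)$ does not vanish as a form on $\mathcal T$, and the differential in $T$ is surjective at $T=0$.

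The subspaces $\mathcal T$ form a compact set. The least singular value of the differential is therefore bounded below, and the second derivatives near $T=0$ are bounded above, uniformly in $\mathcal T$. The inverse function theorem gives a common $\delta$. □

*Proof of Thm. 3.* Fix $z$. Since the objective is rotation-closed, the $SO(H)$-orbit of $F_z$ lies in $\{F_{z'}:z'\in Z\}$. This orbit is a manifold of dimension at most $p$, so the stabilizer of $F_z$ has codimension at most $p$.

By Lemma 7, $F_z$ is invariant under some $SO(W)$, where $W$ has codimension $r\le H/2$ and $r(H-r)\le p<k(H-k)$. As $k\le H/2$, this forces $r\le k-1$. Thus $\dim W\ge Bk+1>2B$, and Lemma 8 applies. For every $M$, the space $\mathcal K$ has dimension at most $c_0:=m(k-1)$, and

$$2c_0+B\le(B+1)k-1 .\tag{7}$$

The subspace $W$ depends on $z$, but the data chosen below do not.

(a) Fix $M\in\Omega_H$ with distinct eigenvalues, and $\eta$ so small that the closed $\eta$-ball around $M$ lies in $\Omega_H$. By Eq. 7, Lemma 9 applies with $j=H$ and $\beta=\nu$. Choose $\mathcal T\subset\mathcal K^\perp$ of codimension $c_0$. There is a $T$ supported on $\mathcal T$ that preserves the $B$ traces and raises the log-determinant by $\delta$. Lemma 8 and Eq. 6 give

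$$F_z(M)=F_z(M+T)\ge\log\det(I+\nu M)+\delta .$$

Since $\delta$ does not depend on $z$, the gap at $P_M$ is at least $\delta/2$.

(b) Let $j=(B+1)k$ and $E=\mathbb R^j\subset\mathbb R^H$. Take $M=M_0\oplus0$, where $M_0$ is diagonal with fixed distinct entries $\lambda_i\in(0,1/(2j)]$.

To realize $M$ by a dataset, put $n_0=\lfloor N/j\rfloor$. Use $n_0$ copies of $\sqrt{N\lambda_i/n_0}\,e_i$ for each $i\le j$, fill up with zero vectors, and set all $y_i=0$. Every feature has norm at most one, because $N/n_0\le2j$.

Given $z$, choose $\mathcal T\subset E\cap\mathcal K^\perp$ of codimension $c_0$ in $E$. Let $\Pi$ be the orthogonal projection onto $E^\perp\cap W$. Its rank $n$ is at least $H-j-k=H-(B+2)k$. It vanishes on $\mathcal K$, since $\mathcal K\subset W^\perp+E$.

Apply Lemma 9 to $M_0$ with $\beta=1$ and $\eta=\min_i\lambda_i/2$. For a sufficiently small $\epsilon\in(0,1)$ depending only on $H,B,k$, it provides a $T$ supported on $\mathcal T$ with

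$$\operatorname{tr}(M_0+T)^a=\operatorname{tr}M_0^a-n\epsilon^a\quad(1\le a\le B),\qquad M_0+T\succeq M_0/2 .$$

The matrix $M'=M+T+\epsilon\Pi$ is positive semidefinite and satisfies the hypotheses of Lemma 8. Because the objective is moment-based, Eq. 6 holds at $M'$. Therefore

$$F_z(M)=F_z(M')\ge\log\det(I+\nu M)-j\log2+n\log(1+\nu\epsilon).$$

Now use $\log(1+\nu\epsilon)\ge\log(1+\nu)+\log\epsilon$, divide by two, and take the infimum over $z$. Only finitely many pairs $(B,k)$ are allowed for each $H$, so the constant can be taken to depend on $H$ alone. □

## D PROOF OF THE LOWER BOUNDS WITHOUT SYMMETRY

We use $C^1$ cell decomposition (van den Dries, 1998, Ch. 7). A semialgebraic set in $\mathbb R^a\times\mathbb R^n$ is a finite union of connected semialgebraic $C^1$ cells. Each cell is $C^1$-diffeomorphic to the product of its projection to $\mathbb R^a$ with an open cube, by a map that preserves the projection.

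**Lemma 10.** *Let $\mathcal S\subset\mathbb R^a\times\mathbb R^n$ be semialgebraic, with every fiber $\mathcal S_f\subset\mathbb R^n$ of dimension at most $n-s$. Let $f:Z\to\mathbb R^a$ be locally Lipschitz, where $Z\subset\mathbb R^p$. If $\bigcup_z\mathcal S_{f(z)}$ contains a nonempty open set, then $p\ge s$.*

*Proof.* Each cube in a cell decomposition of $\mathcal S$ has dimension $e\le n-s$. The contribution of that cell to the union is a locally Lipschitz image of a subset of $\mathbb R^{p+e}$. So the union has Hausdorff dimension at most $p+n-s$, and this must be at least $n$. □

*Proof of Thm. 5.* Let $n=H(H+1)/2$.

(a) Regard $F_z$ as a polynomial in $A=I+\nu M$, which ranges over an open set. By exactness and Eq. 6, each such $A$ is a local minimum of $F_z-\log\det$ for some $z$. It therefore belongs to the fiber over $F_z$ of the semialgebraic set

$$\mathcal S=\{(F,A):\ \deg F\le B,\ A\succ0,\ A\,\nabla F(A)=I\}.$$

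By Lemma 10, it suffices to show that every fiber has codimension at least $k(k+1)/2$.

Fix $F$ and a cell of its fiber. The function $F-\log\det$ has zero gradient on the cell, so it is constant there. If $F$ were nonconstant on the cell, the image of the cell under $(F,\det)$ would be an arc of the graph of an exponential function, which is not semialgebraic. Hence $\det A$ equals a constant $\gamma>0$ on the cell. The cell thus lies in the variety of complex symmetric matrices

$$\mathcal Y=\{A:\ A\,\nabla F(A)=I,\ \det A=\gamma\}.$$

We bound $\dim\mathcal Y$ through the top-degree parts of its equations, a device also used in arithmetic circuit lower bounds (Chatterjee et al., 2022). By Jacobi's identity for complementary minors, each minor of $A$ of order $H-k+1$ equals, on $\mathcal Y$, $\pm\gamma$ times a minor of $\nabla F(A)$ of order $k-1$. Since $(k-1)B<H$, the latter has degree at most

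$$(k-1)(B-1)<H-k+1 .$$

After homogenizing these equations, we see that every point at infinity of the projective closure of $\mathcal Y$ is a matrix of rank at most $H-k$.

Symmetric matrices of that rank form a cone of dimension $n-k(k+1)/2$. An affine variety of dimension $e\ge1$ has an $(e-1)$-dimensional set of points at infinity. Thus $\dim\mathcal Y\le n-k(k+1)/2$, and the same bound holds for the real dimension of the cell.

(b) Apply the construction of Appendix B in dimension $d=H+1$ to the vector $(\phi,y)$. Then $(A,b,c)$ ranges over an open set, on which $\mathcal L(z;\cdot)$ is affine. By exactness, the gradient of $\mathcal E$ at each point is the linear part of some $\mathcal L(z;\cdot)$.

With $\mu=A^{-1}b$, the $A$- and $b$-components of this gradient are $(A^{-1}+\mu\mu^\top)/2$ and $-\mu$. The map from $(A,b)$ to these components has a smooth inverse, so they fill an open subset of $\mathbb R^{n+H}$. They lie in a locally Lipschitz image of $Z$, so $p\ge n+H=H(H+3)/2$.

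(c) If the objective attains the evidence at $z$, then every eigenvalue of $\Sigma_zA$ is a zero of the nonnegative function $q_z-\log$. Each zero is a critical point, and Rolle's theorem gives another critical point between consecutive zeros. All critical points are roots of the nonzero polynomial $xq_z'(x)-1$, which has degree at most $B$. Hence there are at most $m=\lceil B/2\rceil$ zeros.

Let $\mathcal S$ be the semialgebraic set of $((\Sigma,q),A)$ with $\Sigma,A\succ0$ and $\deg q\le B$, such that $\Sigma A$ has at most $m$ distinct eigenvalues, all roots of $xq'(x)-1$. For fixed $(\Sigma,q)$, the matrix $\Sigma^{1/2}A\Sigma^{1/2}$ lies in one of finitely many orthogonal conjugacy classes. A class with multiplicities $n_1,\dots,n_m\ge0$ has codimension

$$\sum_{i=1}^m\frac{n_i(n_i+1)}2\ \ge\ \frac{H^2}{2m}\ \ge\ \frac{H^2}{B+1}.$$

By exactness, the fibers over $(\Sigma_z,q_z)$ cover all $A\succ I$. Lemma 10 completes the proof. □
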